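# Locally Private Estimation with Self-Selected Public Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Under semi-feature local differential privacy (LDP), a user names the features she wants protected and publishes the others. Existing rates treat this choice, her *mask*, as independent of her record. We determine what it costs when it is not. For Hölder regression with $\varepsilon\le1$, we find the minimax risk up to constants for every distribution of masks and every bound $\lambda\in[0,\infty]$ on what a mask reveals about the record. With independent masks the most informative group of users sets the rate. With self-selected masks a vanishing minority can set it. The cost of such a minority has three regimes, one of which carries an unavoidable logarithm. A non-interactive estimator, `NestedClip`, attains the rate for all $\lambda$ at once. We also find the minimax rate when masks depend on the features alone.

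## 1 Introduction

Consent forms increasingly let people decide, item by item, what they disclose. Ma, Jia and Yang (2025) model this by *semi-feature LDP*: the label and a chosen set of features pass through a locally private channel, and the remaining features are public. If everyone protects the same $s$ out of $d$ features, they show that an $\alpha$-Hölder regression function can be estimated at the rate $N^{-2\alpha/(2\alpha+d+s)}$, up to a logarithm, and no faster. Here $N=n\varepsilon^2$.

They also allow personalized masks, assumed independent of the data. Suppose a fraction $\pi_S$ of the users protects the set $S$, and write $s=|S|$. Their Section 6 records a lower and an upper bound, which solve to

$$
\mathcal E_{\rm ind}=\min_S\,(N\pi_S)^{-\frac{2\alpha}{2\alpha+d+s}}
\qquad\text{and}\qquad
\mathcal E_{\rm pool}=\max_S\,(\pi_S/N)^{\frac{2\alpha}{2\alpha+d+s}}. \tag{1}
$$

Independence is a strong assumption, because people often hide an answer on account of what it is. Ma, Jia and Yang discuss this as a risk to privacy. It is also a risk to accuracy. The users who publish the most give the cleanest reports, but their regression function need not be that of the population, and need not even be continuous.

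We therefore ask: **how accurately can one estimate when users choose their masks after seeing their data?** Our contributions are the following.

- We determine the minimax risk for every mask distribution and every level of dependence, with no logarithmic gap. The lower bound holds for sequentially interactive protocols.
- We show that both quantities in (1) are minimax rates, for different models. The first belongs to independent masks. The second belongs to self-selected masks when no mask is rare. For rare masks we obtain new rates, which can be polynomially smaller than $\mathcal E_{\rm pool}$ although independence has been dropped.
- We construct `NestedClip`, in which each group reports at its own resolution. It adapts to the unknown strength of self-selection at constant cost.
- We determine the minimax risk when the mask depends on the features alone. It differs polynomially from both the independent and the unrestricted case.

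## 2 Related Work

**Public Features.** Berrett, Györfi and Walk (2021) and Györfi and Kroll (2022) analyze Laplace-noised partition estimators when all features are private. Ma, Jia and Yang (2025) add noise only to the cells compatible with a user's public features. Our reports combine these two ideas. Amorino and Gloter (2023) and Aliakbarpour et al. (2024) study other feature-specific guarantees, in which the level of protection does not depend on the record.

**Privacy Choices That Depend on the Data.** The closest work is that of Chaudhuri and Courtade (2025a), who estimate empirical means and frequencies in the central model when privacy budgets are correlated with the data. Chaudhuri and Courtade (2025b) give a privacy definition for such correlations. These works do not treat feature masks or smooth regression functions. To our knowledge, no minimax rate was known for self-selected masks.

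**Selection Bias and Adaptation.** Our dependence condition is the information privacy of du Pin Calmon and Fawaz (2012), applied to the mask. Similar conditions describe data missing not at random (Aronow and Lee, 2013; Ma, Verchand, Berrett, Wang and Samworth, 2024). There the withheld values are lost, whereas here they arrive with noise. Our clipping step descends from limited translation estimators (Efron and Morris, 1971) and from bandwidth selection by comparison of intervals (Goldenshluger and Nemirovski, 1997; Lepski, Mammen and Spokoiny, 1997).

## 3 Methodology

Section 3.1 sets up the model. Section 3.2 defines `NestedClip`, and Section 3.3 gives a variant for masks that depend only on the features.

### 3.1 Preliminaries

**Notations.** Throughout, $\alpha\in(0,1]$, $\varepsilon\in(0,1]$, and $N=n\varepsilon^2$ exceeds a sufficiently large constant. All constants, including those in $\lesssim$ and $\asymp$, depend only on $\alpha$ and $d$. On $\mathbb R^2$, $|\cdot|$ is the $\ell_1$ norm, and $\|g\|$ is the $L_2([0,1]^d)$ norm of $|g|$. Let $\lceil h\rceil_2$ be the smallest power of two that is at least $h$.

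For dyadic $h\le1$, divide $[0,1]^d$ into *cells* of side $h$, and let $\Pi_h$ average a function over each cell. For $S\subseteq[d]$ with $s=|S|$, an *$S$-column* consists of the $h^{-s}$ cells that share the same position outside $S$. Its volume is $h^{d-s}$.

**Semi-feature LDP.** The triples $(X_i,Y_i,W_i)\in[0,1]^d\times[-1,1]\times2^{[d]}$, $i\le n$, are i.i.d. with law $\mathrm P$. The target is $f^*(x)=\mathbb E[Y\mid X=x]$. The mask $W_i$ splits $X_i$ into $X_i^{\rm priv}=(X_i^j)_{j\in W_i}$ and the remainder $X_i^{\rm pub}$. The frequencies $\pi_S=\mathrm P(W=S)$ are known, and $S$ ranges over masks with $\pi_S>0$.

**Definition 3.1** (after Ma, Jia and Yang, 2025). Every user publishes $O_i=(W_i,X_i^{\rm pub})$. Then, in turn, user $i$ sends $Z_i$ drawn from a kernel $\mathrm R_i(\cdot\mid X_i^{\rm priv},Y_i,O_{1:n},Z_{1:i-1})$. The protocol is *$\varepsilon$-semi-feature LDP* if changing only $(X_i^{\rm priv},Y_i)$ changes every probability under $\mathrm R_i$ by a factor of at most $e^\varepsilon$. It is *non-interactive* if $\mathrm R_i$ uses only the data of user $i$. An estimator is any function of $(O_{1:n},Z_{1:n})$.

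**Self-Selection.** Let $q_S(x,y)=\mathrm P(W=S\mid X=x,Y=y)$. These functions are unknown, and no smoothness is imposed on them.

**Definition 3.2.** The masks have *leakage at most $\lambda$* if
$$e^{-\lambda}\pi_S\le q_S(x,y)\le e^{\lambda}\pi_S\qquad\text{for all }S,x,y.$$
They are *feature-driven* if $q_S(x,y)$ does not depend on $y$.

Thus $\lambda=0$ means independence, and $\lambda=\infty$ allows any selection rule.

### 3.2 `NestedClip` Estimator for Self-Selected Masks

**Partition.** Let $\tau_s=N^{-1/(\alpha+d+s)}$. Each mask has a type, a bandwidth $h_S$ and a cost $\rho_S$:

| Type | Range | $h_S$ | $\rho_S$ |
|---|---|---|---|
| common | $\pi_S\ge\tau_s^\alpha$ | $(\pi_S/N)^{1/(2\alpha+d+s)}$ | $h_S^{2\alpha}$ |
| rare | $\tau_s^{\alpha+d-s}\le\pi_S<\tau_s^\alpha$ | $\tau_s$ | $\pi_Sh_S^\alpha$ |
| very rare | $\pi_S<\tau_s^{\alpha+d-s}$ | $(\pi_S\ell_S/N)^{1/(2\alpha+2d)}$ | $\pi_Sh_S^\alpha$ |

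Here $\ell_S=\log(e\,\tau_s^{\alpha+d-s}/\pi_S)$. We also set
$$h_0=N^{-1/(2\alpha+d)},\qquad \eta=h_0^{2\alpha},\qquad \mathcal M=\{S:\pi_S\ge\eta\}.$$
Let $S_*$ be a most frequent mask, so that $\pi_{S_*}\ge2^{-d}$ and $S_*\in\mathcal M$. Let $S_\circ$ attain the minimum in (1), and note that $\eta\le\mathcal E_{\rm ind}\le1$. The resolutions used are
$$t_S=\lceil h_S\vee h_0\rceil_2,\qquad t_\circ=\lceil\mathcal E_{\rm ind}^{1/(2\alpha)}\rceil_2 .$$

**Privacy Mechanism.** At resolution $t$, the $W_i$-column containing $X_i$ is determined by $O_i$. A *report at resolution $t$* lists, for each cell $c$ in this column,
$$Z_{i,c}=\mathbf 1\{X_i\in c\}\,(1,Y_i)+\frac8\varepsilon(\zeta_{i,c},\zeta'_{i,c}), \tag{2}$$
with independent standard Laplace noise. We put $Z_{i,c}=0$ for all other cells. Users with mask $S\in\mathcal M$ report at resolution $t_S$. Users with mask $S_\circ$ also report at resolution $t_\circ$, with fresh noise.

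**Proposition 3.3.** *This protocol is non-interactive and $\varepsilon$-semi-feature LDP. Suppose also that the leakage is at most $\lambda$. Then for two records whose features agree outside $S$, the probabilities of any event $\{W_i=S,\ Z_i\in A\}$ differ by a factor of at most $e^{\varepsilon+2\lambda}$.*

**Aggregation.** From the reports at resolution $t$, define
$$\hat u_{S,t}(x)=\frac1{nt^d}\sum_{i:W_i=S}Z_{i,c}\qquad(x\in c).$$
Let $\mathsf T(a,b)$ be $b/(a\vee\frac14)$ truncated to $[-1,1]$. This map is 4-Lipschitz for $|\cdot|$.

Given points $y_1,\dots,y_J$ of a Hilbert space and radii $w_k$, let $z_1=y_1$, and let $z_{k+1}$ be the projection of $y_{k+1}$ onto the closed ball of radius $w_k$ around $z_k$. We call $z_J$ the *chain* of these points. `NestedClip` uses this operation twice.

*Step 1: across resolutions.* Let $U\subseteq\mathcal M$ contain $S_*$, and put $\pi_U=\sum_{S\in U}\pi_S$. List $U$ as $S_1,\dots,S_J$ so that $t_k:=t_{S_k}$ is non-increasing, and set
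$$\hat v_k=\Pi_{t_k}\sum_{j\ge k}\hat u_{S_j,t_j}. \tag{3}$$
Let $\hat f_U(x)$ be the chain in $\mathbb R$ of the numbers $\mathsf T(\hat v_k(x)/\pi_U)$, with radii $C_1t_k^\alpha$, where $C_1=1+80\cdot4^{d+1}$.

The first term of this chain is coarse but includes all of $U$. Later terms are finer but omit some groups. Clipping limits the damage from omitting group $S$ to order $t_S^\alpha$ at every point.

*Step 2: across levels of dependence.* Let $A_1,\dots,A_{m-1}$ be the masks in $\mathcal M$ with $\rho_S>\rho_{S_*}$, in non-increasing order of cost, and let $A_m=S_*$. Put $U_k=\mathcal M\setminus\{A_1,\dots,A_{k-1}\}$ and $\hat f_\circ=\mathsf T(\hat u_{S_\circ,t_\circ}/\pi_{S_\circ})$. The `NestedClip` estimator $\hat f$ is the chain in $L_2$ of
$$\hat f_{U_1},\dots,\hat f_{U_m},\hat f_\circ,\qquad\text{with radii }C_2\sqrt{\rho_{A_k}},$$
where $C_2$ is the constant in Lemma A.6. Nothing in the construction depends on $\lambda$.

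### 3.3 Feature-Driven Masks

When masks are feature-driven, all groups share one regression function. A noisy group is then needed only where the other groups are absent. Let
$$g_S=N^{-\frac1{2\alpha+d+s}}\wedge(\pi_S/N)^{\frac1{2\alpha+2d}}.$$
Users with mask $S\in\mathcal M$ send one report (2), now at resolution $t_S=\lceil g_S\vee h_0\rceil_2$. Form (3) with $U=\mathcal M$. Let $\hat f_{\rm feat}(x)=\mathsf T(\hat v_k(x))$ for the largest $k$ such that the first coordinate of $\hat v_k(x)$ is at least $3/8$. If there is no such $k$, let $\hat f_{\rm feat}(x)=0$.

## 4 Theoretical Results

We state the lower bound in Section 4.1 and match it in Section 4.2. Section 4.3 treats feature-driven masks. All proofs are in the appendix.

### 4.1 A Minimax Lower Bound

We use the assumption of Ma, Jia and Yang, with its constants fixed.

**Assumption 4.1.** $X$ has a density $p$ with $1/2\le p\le2$, and $|f^*(x)-f^*(x')|\le\|x-x'\|_\infty^\alpha$ for all $x,x'$.

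The excess least squares risk of an estimator $\tilde f$ is then within a factor of two of $\|\tilde f-f^*\|^2$. Let $\mathcal F(\pi,\lambda)$ be the laws that satisfy Assumption 4.1 and have mask frequencies $\pi$ and leakage at most $\lambda$. Write $\psi(\lambda)=(e^\lambda-1)(1-e^{-\lambda})$.

**Theorem 4.2.** *For every $\pi$, every $\lambda\in[0,\infty]$, every $\varepsilon$-semi-feature LDP protocol and every estimator $\tilde f$,*
$$\sup_{\mathrm P\in\mathcal F(\pi,\lambda)}\mathbb E\|\tilde f-f^*\|^2\ \gtrsim\ \mathcal E(\pi,\lambda):=\mathcal E_{\rm ind}+\max_S\ \min\{\rho_S,\ \psi(\lambda)\pi_S^2\}. \tag{4}$$

The second term is the price of self-selection. For each group, the curator pays either $\psi(\lambda)\pi_S^2$ for ignoring it or $\rho_S$ for correcting the bias with its reports.

The three types reflect how far a group can spread. To create bumps of height $h_S^\alpha$ in $f^*$, a group needs local density about $h_S^\alpha$. It can therefore cover a volume of about $1\wedge\pi_Sh_S^{-\alpha}$. A common group covers the cube, and a rare group fills some of its columns. A very rare group cannot fill one column. It hides at unknown positions inside a column, which produces the logarithm.

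### 4.2 Convergence Rate of `NestedClip`

**Theorem 4.3.** *For every $\pi$, and simultaneously for all $\lambda\in[0,\infty]$, `NestedClip` satisfies*
$$\sup_{\mathrm P\in\mathcal F(\pi,\lambda)}\mathbb E\|\hat f-f^*\|^2\lesssim\mathcal E(\pi,\lambda).$$

So (4) is the minimax rate. Neither sequential interaction nor knowledge of $\lambda$ improves it by more than a constant.

For a common mask, $\rho_S=(\pi_S/N)^{2\alpha/(2\alpha+d+s)}\le\pi_S^2$. Since $\psi(1)>1$ and $\mathcal E_{\rm ind}\lesssim\mathcal E_{\rm pool}$, we can identify both bounds in (1).

**Corollary 4.4.** *The minimax rate is $\mathcal E_{\rm ind}$ when $\lambda=0$. It is $\mathcal E_{\rm pool}$ when $\lambda\ge1$ and every mask is common.*

If $S$ is not common, the ratio of $\rho_S$ to the corresponding term of $\mathcal E_{\rm pool}$ is at most $(\pi_S/\tau_s^\alpha)^{(d+s)/(2\alpha+d+s)}$. This is where Theorem 4.3 improves polynomially on the earlier upper bound, even for $\lambda=\infty$.

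### 4.3 Rate for Feature-Driven Masks

**Theorem 4.5.** *Over laws that satisfy Assumption 4.1 and have feature-driven masks with frequencies $\pi$, the minimax risk under $\varepsilon$-semi-feature LDP is of order*
$$\max_S\ \pi_Sg_S^{2\alpha}=\max_S\ \pi_S\min\Big\{N^{-\frac{2\alpha}{2\alpha+d+s}},\ (\pi_S/N)^{\frac{\alpha}{\alpha+d}}\Big\}.$$
*It is attained by $\hat f_{\rm feat}$.*

## 5 Examples

We evaluate the rates for two groups. One publishes all its features, and the other protects a set $S$.

**Small Leakage.** Let the groups have equal size and let $\lambda\le1$. The minimax risk is of order
$$N^{-\frac{2\alpha}{2\alpha+d}}+\min\big\{\lambda^2,\ N^{-\frac{2\alpha}{2\alpha+d+s}}\big\}.$$
A leakage of $N^{-\alpha/(2\alpha+d+s)}$ tends to zero, yet it already makes the problem as hard as if everyone protected $S$.

**A Vanishing Minority.** Let $\alpha=1$, $d=3$, $s=2$ and $\pi_S=N^{-\beta}$ with $\beta>0$. Each rate below has the form $N^{-\min\{2/5,\,r\}}$.

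| Masks | $r$ | Minority is harmless when |
|---|---|---|
| independent | $2/5$ | always |
| feature-driven | $\beta+2/7$ | $\beta\ge4/35$ |
| leakage $\lambda=1$ | $\max\{2(1+\beta)/7,\ 2\beta\}$ | $\beta\ge1/5$ |
| unrestricted | $\max\{2(1+\beta)/7,\ \beta+1/6\}$ | $\beta\ge7/30$ |
| earlier upper bound $\mathcal E_{\rm pool}$ | $2(1+\beta)/7$ | $\beta\ge2/5$ |

**The Logarithmic Regime.** Let $\alpha=1$, $d=s=2$, $\lambda=\infty$ and $\pi_S=N^{-\beta}$. For fixed $\beta\in(1/5,2/7)$, the minimax risk is of order $N^{-(1+7\beta)/6}(\log N)^{1/6}$.

## 6 Limitations

The results assume $\varepsilon\le1$ and $\alpha\le1$, and the estimators use $\alpha$ and $\pi$. The constants are not optimized in $d$, and we report no experiments. The proof of Theorem 4.2 uses that the density of $X$ is unknown, and we do not determine the rate for a known density. Finally, masks are public. When $\lambda=\infty$ a mask may itself disclose the record, so the privacy guarantee then covers only the reports.

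## Appendix A: Proofs

When one mask $S$ is fixed, we write $\pi,\tau,\ell$ for $\pi_S,\tau_s,\ell_S$. Both bounds use the following facts.

**Lemma A.1.** *Always $h_S\le1$ and $\rho_S=h_S^\alpha(h_S^\alpha\wedge\pi)$. Moreover:*

*(a) If $S$ is common or rare, then $\pi\ge h_S^{\alpha+d-s}$ and $\pi/(Nh_S^{d+s})=\rho_S$.*

*(b) If $S$ is very rare, then $h_S\le\tau$, $\ h_S^{\alpha+d-s}/\pi\ge e^{(\ell-1)/2}$ and $e^{-\ell}\pi/(Nh_S^{d+s})\le\rho_S$. If also $S\in\mathcal M$, then $N\pi\ge4\ell$.*

*Proof.* For a common mask, $\pi\ge\tau^\alpha$ rearranges to $h_S^\alpha\le\pi$. All claims for common and rare masks follow by substitution.

For a very rare mask, put $a=\pi/\tau^{\alpha+d-s}=e^{1-\ell}$ and $\kappa=\frac{\alpha+d-s}{2\alpha+2d}\le\frac12$. Then $a\le a\ell\le1$ and $h_S=\tau(a\ell)^{1/(2\alpha+2d)}\le\tau$. Hence
$$h_S^{\alpha+d-s}/\pi=(a\ell)^\kappa/a\ge a^{-1/2},\qquad Nh_S^{\alpha+d+s}=(a\ell)^{1-\kappa}\ge a\ge e^{-\ell}.$$
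These give the two stated inequalities, and also $h_S^\alpha\ge\pi$. If $S\in\mathcal M$, then $N\pi\ge N\eta\ge N^{1/3}$, while $\ell\le1+\log N$. ∎

### A.1 Proof of Proposition 3.3

Fix $O_i$, and hence the column. The noiseless vector in (2) has $\ell_1$ norm at most 2, so its sensitivity is at most 4. Each report is therefore $\varepsilon/2$-private, and a user sends at most two. The second claim follows on multiplying by $q_S(x,y)/q_S(x',y')\le e^{2\lambda}$. ∎

### A.2 Proof of Theorem 4.2

We use Theorem 1 of Duchi, Jordan and Wainwright (2018): an $\varepsilon$-LDP channel $\mathrm R$ satisfies $\mathrm{KL}(\mathrm{RP}\|\mathrm{RP}')\le4(e^\varepsilon-1)^2\,\mathrm{TV}^2(\mathrm P,\mathrm P')$. For $\varepsilon\le1$ the factor is at most $12\varepsilon^2$.

**Lemma A.2.** *Let $L$ be even, and let the laws $\mathrm P_\omega$, $\omega\in[L]^B$, give $O$ the same distribution. Suppose there are disjoint sets $G_1,\dots,G_B$ such that the regression function on $G_j$ depends only on $\omega_j$, and distinct values of $\omega_j$ give restrictions at squared $L_2$ distance at least $\Delta$. Suppose that whenever $\omega$ and $\omega'$ differ in one entry,*
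$$I:=N\,\mathbb E\,\mathrm{TV}^2\big(\mathrm P_\omega(\cdot\mid O),\mathrm P_{\omega'}(\cdot\mid O)\big)\le\tfrac1{48}\log L .$$
*Then every protocol and estimator has risk at least $B\Delta/16$ under some $\mathrm P_\omega$.*

*Proof.* Given $O_{1:n}$ and $Z_{1:i-1}$, the private part of record $i$ has law $\mathrm P_\omega(\cdot\mid O_i)$ and passes through an $\varepsilon$-LDP channel. By the chain rule, the transcripts under neighboring $\omega,\omega'$ have divergence at most $12I\le\frac14\log L$.

Draw $\omega$ uniformly and condition on all entries but $\omega_j$. Every test for $\omega_j$ errs with probability at least $1/4$, by Pinsker's inequality if $L=2$ and by Fano's inequality if $L\ge4$. When the test that picks the nearest restriction errs, the squared loss on $G_j$ is at least $\Delta/4$. Sum over $j$. ∎

All constructions have $Y\in\{\pm1\}$, and $\delta\le1/4$ is a sufficiently small constant. For a cell $c$ of side $h$, let $\phi_c(x)=\frac2h\operatorname{dist}_\infty(x,\mathbb R^d\setminus c)$. Then $0\le\phi_c\le1$ and $\|\phi_c\|^2\asymp h^d$. A signed sum $F=b\sum\pm\phi_c$ over distinct cells satisfies
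$$|F(x)-F(x')|\le2b\,(\|x-x'\|_\infty/h\wedge1).$$
So $F$ is $\alpha$-Hölder with constant $1/2$ whenever $b\le h^\alpha/4$.

**Step 1: the term $\mathcal E_{\rm ind}$.** Let $h$ be the largest power of two not exceeding $\mathcal E_{\rm ind}^{1/(2\alpha)}$, and let $b=\delta h^\alpha$. Take $X$ uniform, $W$ independent of $(X,Y)$, and $f^*=b\sum_c\pm\phi_c$ over all cells.

For mask $S$, flipping one sign affects public values of probability $h^{d-s}$. There it changes the conditional law by at most $bh^s$ in total variation. Thus
$$I\le\delta^2\sum_SN\pi_Sh^{2\alpha+d+s}\le2^d\delta^2 .$$
Lemma A.2 with $L=2$ gives risk $\gtrsim b^2\asymp\mathcal E_{\rm ind}$.

This settles $\lambda=0$. It also covers each $S\notin\mathcal M$, since then $\rho_S\le\pi_S<\eta\le\mathcal E_{\rm ind}$. From now on fix $\lambda>0$ and $S\in\mathcal M$.

**Step 2: planting bumps in one group.** Take a dyadic $h\in(h_S/2,h_S]$, and set
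$$b_0=h^\alpha\wedge(e^\lambda-1)\pi,\qquad b=\delta b_0,\qquad\theta=1\wedge\pi/b_0 .$$
Choose $J$ distinct $S$-columns, and in each of them $M$ disjoint blocks of $K$ cells. Step 3 will choose these integers so that
$$\theta/2\le JMh^d\le\theta. \tag{5}$$
For each block $j$, the entry $\omega_j$ specifies a cell $c_j$ in the block and a sign $\sigma_j$. Thus $L=2K$ and $B=JM$.

Let $\mu=b\sum_j\int\phi_{c_j}$, which does not depend on $\omega$. Define the joint density of $(X,Y,W)$ at $(x,y,S')$ by
$$
\begin{cases}
\pi_{S'}/2,&S'\ne S,\\[2pt]
(\pi-\mu)/2+b\sum_j\phi_{c_j}(x)\mathbf 1\{y=\sigma_j\},&S'=S.
\end{cases}
$$
Since $1\wedge(e^\lambda-1)\le2(1-e^{-\lambda})$, we have
$$\mu\le b\theta=\delta(b_0\wedge\pi)\le\pi\min\{\tfrac14,\ 1-e^{-\lambda}\}.$$
In particular, this is a probability law with the prescribed mask frequencies.

*Smoothness.* With $F=b\sum_j\sigma_j\phi_{c_j}$,
$$p=1-\mu+|F|\in[\tfrac34,\tfrac54],\qquad f^*=\frac F{1-\mu+|F|}.$$
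So $f^*$ is a 2-Lipschitz function of $F$, and Assumption 4.1 holds.

*Leakage.* At each $(x,y)$ there is $z\in[-\mu,2b]$ such that
$$\frac{q_S}{\pi}=\frac{1+z/\pi}{1+z},\qquad\frac{q_{S'}}{\pi_{S'}}=\frac1{1+z}\quad(S'\ne S).$$
The bounds on $\mu$ and $b$ give $1+z/\pi\in[e^{-\lambda},e^\lambda]$. Since $1+z$ lies between $1$ and $1+z/\pi$, both ratios lie in $[e^{-\lambda},e^\lambda]$.

*Separation.* We may take $\Delta\asymp b^2h^d$. By (5) and Lemma A.1,
$$B\Delta\asymp b_0(b_0\wedge\pi)\gtrsim\rho_S\wedge\psi(\lambda)\pi^2, \tag{6}$$
where we used $(e^\lambda-1)\wedge1\ge1-e^{-\lambda}$.

*Information.* The function $v(x^{\rm pub})=\int\phi_c\,dx^{\rm priv}\le h^s$ is the same for all cells $c$ in a column. Hence the law of $O$ does not depend on $\omega$. Over a chosen column, its density at $(S,x^{\rm pub})$ is $\pi-\mu+bMv$. Changing one entry of $\omega$ changes the conditional law only for mask $S$ and only over one column, by $bv/(\pi-\mu+bMv)$ in total variation. Since $v^2/(\pi-\mu+bMv)$ increases with $v$,
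$$I=N\int\frac{b^2v^2}{\pi-\mu+bMv}\,dx^{\rm pub}\le\frac{2Nb^2h^{2d}}{\pi h^{d-s}+bMh^d}. \tag{7}$$

**Step 3: choosing the blocks.**

*Case $\theta\ge h^{d-s}$.* Take $K=1$, $M=h^{-s}$ and $J=\lfloor\theta h^{s-d}\rfloor$. Then (5) holds, and (7) gives
$$I\le\frac{2Nb^2h^{d+s}}{\pi+b}\le2\delta\min\{Nh_S^{2\alpha+d+s}/\pi,\ Nh_S^{\alpha+d+s}\}\le2\delta .$$
Indeed, the first entry of the minimum is 1 for a common mask, and the second is at most 1 otherwise.

*Case $\theta<h^{d-s}$.* Now $\theta=\pi/b_0$ and $\pi<h_S^{\alpha+d-s}$, so $S$ is very rare by Lemma A.1(a). By part (b), $h^{2\alpha+2d}\le\pi\ell/N\le\pi^2$, which gives $\theta\ge\pi h^{-\alpha}\ge h^d$. Take
$$J=1,\qquad M=\lfloor\theta h^{-d}\rfloor\ge1,\qquad K=\lfloor h^{-s}/M\rfloor\ge1 .$$
Then (5) holds and $bMh^d\ge\delta\pi/2$. With $\beta=b_0/h^\alpha\le1$, inequality (7) gives
$$I\le4\delta\beta^2Nh^{2\alpha+2d}/\pi\le4\delta\beta^2\ell .$$
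Lemma A.1(b) also gives
$$2K\ge h^{d-s}/\theta=\beta h^{\alpha+d-s}/\pi\ge2^{-d-1}\beta e^{(\ell-1)/2}.$$
Therefore $\ell\lesssim\log(2K)+\log(1/\beta)$. Since $\beta^2\log(1/\beta)\le1$, we obtain $I\lesssim\delta\log(2K)$.

In both cases Lemma A.2 applies for small $\delta$, and (6) completes the proof. ∎

### A.3 Proof of Theorem 4.3

Define
$$u_S(x)=p(x)\,\mathbb E[q_S(x,Y)(1,Y)\mid X=x],\qquad u=\sum_Su_S=(p,pf^*).$$
The first coordinate $p_S$ of $u_S$ satisfies $\int p_S=\pi_S$ and $|u_S|\le2p_S$. Since $\mathsf T(\Pi_tu)$ is a weighted average of $f^*$ over a cell,
$$|\mathsf T(\Pi_tu)-f^*|\le t^\alpha. \tag{8}$$

Write $\hat u_{S,t}=\Pi_tu_S+e_{S,t}+\xi_{S,t}$, where $e_{S,t}$ is the centered sampling error and $\xi_{S,t}$ is the Laplace noise. Let $D$ denote the data, masks included, and let $n_S$ be the number of users with mask $S$. Each such user adds noise to $t^{-s}$ cells. Summing variances over cells gives
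$$\mathbb E\|e_{S,t}\|^2\lesssim\frac{\pi_S}{nt^d},\qquad\mathbb E\big[\|\xi_{S,t}\|^2\mid D\big]\lesssim\frac{n_S/n}{Nt^{d+s}}. \tag{9}$$

Let $\Omega$ be the event that $n_S\le2n\pi_S$ for all $S\in\mathcal M$. These masks have $n\pi_S\ge N^{1/3}$, so the Chernoff bound gives $\mathbb P(\Omega^c)\lesssim\eta$. Call a random variable $R\ge0$ *negligible* if $\mathbb E[R^2\mathbf 1_\Omega]\lesssim\eta$.

The next four lemmas are proved in Section A.4.

**Lemma A.3 (Chains).** *Suppose $\|y_k-f\|\le w_k+b_k+c_k$ for $k\le J$ in a Hilbert space, where all terms are non-negative and $b_1=0$. Then the chain with radii $w_k$ satisfies*
$$\|z_J-f\|\le w_J+\sum_{k=2}^J(b_k\wedge2w_{k-1})+\sum_{k=1}^Jc_k .$$

**Lemma A.4 (Bounding selection error).** *For every $S$, $\ \|u_S-\pi_Su\|^2\le8\,(\psi(\lambda)\pi_S^2\wedge\pi_S)$.*

**Lemma A.5 (Bounding noise outside the band).** *For $S\in\mathcal M$, let $r_S=(|\xi_{S,t_S}|-80t_S^\alpha)_++|e_{S,t_S}|$. Then $\|r_S\|\le C\sqrt{\rho_S}+R_S$ with $R_S$ negligible.*

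**Lemma A.6 (Bounding the error of Step 1).** *There is a constant $C_2$ such that, whenever $S_*\in U\subseteq\mathcal M$,*
$$\|\hat f_U-f^*\|\le C_2\max_{S\in U}\sqrt{\rho_S}+C\sum_{S\in\mathcal M\setminus U}\sqrt{\psi(\lambda)}\,\pi_S+R_U$$
*with $R_U$ negligible.*

*Proof of Theorem 4.3.* By (8), Lemma A.4 and the Lipschitz property of $\mathsf T$,
$$\|\hat f_\circ-f^*\|\le C\sqrt{\psi(\lambda)}+R_\circ,\qquad R_\circ=t_\circ^\alpha+4\|e_{S_\circ,t_\circ}+\xi_{S_\circ,t_\circ}\|/\pi_{S_\circ}.$$
By (9) and the choice of $t_\circ$,
$$\mathbb ER_\circ^2\lesssim t_\circ^{2\alpha}+\big(N\pi_{S_\circ}t_\circ^{d+|S_\circ|}\big)^{-1}\lesssim\mathcal E_{\rm ind}.$$

Apply Lemma A.3 to the $m+1$ points of Step 2, with
$$w_k=C_2\sqrt{\rho_{A_k}}\ \ (k\le m),\qquad w_{m+1}=0,\qquad b_k=C\sum_{j<k}\sqrt{\psi(\lambda)}\,\pi_{A_j}.$$
For $k\le m$, its hypothesis is Lemma A.6, because $\max_{S\in U_k}\rho_S=\rho_{A_k}$. For $k=m+1$, it is the bound on $\hat f_\circ$, because $\pi_{A_m}\ge2^{-d}$. The radii are non-increasing, so
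$$b_k\wedge2w_{k-1}\lesssim\sum_{j<k}\big(\psi(\lambda)\pi_{A_j}^2\wedge\rho_{A_j}\big)^{1/2}.$$
Consequently
$$\|\hat f-f^*\|\lesssim\max_S\big(\psi(\lambda)\pi_S^2\wedge\rho_S\big)^{1/2}+\sum_{k\le m}R_{U_k}+R_\circ .$$
Square this and take expectations on $\Omega$. A chain is a convex combination of its points, so $|\hat f|\le1$ and $\Omega^c$ contributes $O(\eta)$. Since $\eta\le\mathcal E_{\rm ind}$, the theorem follows. ∎

### A.4 Proofs of Results in Section A.3

*Proof of Lemma A.3.* Suppose $\|z_k-f\|\le w_k+a_k$ with $a_k\ge0$. This holds for $k=1$ with $a_1=c_1$. Let $f'$ be the projection of $f$ onto the ball of radius $w_k$ around $z_k$, so that $\|f'-f\|\le a_k$. Projection is a contraction and the ball has diameter $2w_k$. Therefore
$$\|z_{k+1}-f\|\le(\|y_{k+1}-f\|\wedge2w_k)+a_k\le w_{k+1}+(b_{k+1}\wedge2w_k)+c_{k+1}+a_k .$$
The claim follows by induction. ∎

*Proof of Lemma A.4.* Let $q=q_S(X,Y)$, which has mean $\pi$. Jensen's inequality and $p\le2$ give $\|u_S-\pi u\|^2\le8\operatorname{Var}q$. Since $0\le q\le1$, we have $\operatorname{Var}q\le\pi$. For finite $\lambda$, expanding $\mathbb E[(e^\lambda\pi-q)(q-e^{-\lambda}\pi)]\ge0$ gives $\operatorname{Var}q\le\psi(\lambda)\pi^2$, as in Bhatia and Davis (2000). ∎

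*Proof of Lemma A.5.* Write $t=t_S$. Since $t\ge h_0$, we have $1/(Nt^d)\le\eta$, so $\|e_{S,t}\|$ is negligible by (9). Put $H=\|(|\xi_{S,t}|-80t^\alpha)_+\|$. It suffices to show that on $\Omega$,
$$\mathbb E[H^2\mid D]\lesssim\rho_S,\qquad\operatorname{Var}(H\mid D)\lesssim\eta .$$

*The second moment.* For a common or rare mask, use $H\le\|\xi_{S,t}\|$, (9), $t\ge h_S$ and Lemma A.1(a).

Now let $S$ be very rare. For $y\ge z\ge0$ we have $\sinh(y/2)\ge e^{z/2}(y-z)/2$. Hence, for all $y,z\ge0$,
$$(y-z)_+^2\le2e^{-z}(\cosh y-1).$$
Let $V$ be a sum of $k$ independent standard Laplace variables. For $0<\gamma\le1/2$, we have $\mathbb E\cosh(\gamma V)=(1-\gamma^2)^{-k}\le e^{2k\gamma^2}$. So for $x\ge0$,
$$\mathbb E(|V|-x)_+^2\le2\gamma^{-2}e^{-\gamma x}(e^{2k\gamma^2}-1)\le4k\,e^{2k\gamma^2-\gamma x}.$$
Take $\gamma=\sqrt{\ell/(n\pi)}$, which is at most $1/2$ by Lemma A.1(b), and $x=5\sqrt{n\pi\ell}$. For $k\le2n\pi$ the bound is at most $4ke^{-\ell}$.

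On a cell $c$, each coordinate of $\xi_{S,t}$ has the form $8V/(n\varepsilon t^d)$. Here $k=k_c$ is the number of users with mask $S$ in the column of $c$, and $\sum_ck_c=n_St^{-s}$. Moreover,
$$8x/(n\varepsilon t^d)=40h_S^{\alpha+d}t^{-d}\le40t^\alpha .$$
Summing over both coordinates and all cells, and using Lemma A.1(b),
$$\mathbb E[H^2\mid D]\lesssim\sum_c\frac{t^dk_ce^{-\ell}}{(n\varepsilon t^d)^2}\lesssim\frac{\pi e^{-\ell}}{Nt^{d+s}}\le\rho_S .$$

*The variance.* By Cauchy–Schwarz and $k_c\le n$, $H$ is Lipschitz in the Euclidean norm of the vector of Laplace variables, with squared constant $\lesssim nt^d/(n\varepsilon t^d)^2=1/(Nt^d)\le\eta$. A product of standard Laplace laws satisfies the Poincaré inequality $\operatorname{Var}H\le4\,\mathbb E\|\nabla H\|_{\ell_2}^2$ (Bobkov and Ledoux, 1997). This gives the second bound. ∎

*Proof of Lemma A.6.* The partitions are nested, so $\Pi_{t_k}\Pi_{t_j}=\Pi_{t_k}$ for $j\ge k$. Hence
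$$\hat v_k-\pi_U\Pi_{t_k}u=\Pi_{t_k}\Big[\sum_{j\ge k}(e_{S_j,t_j}+\xi_{S_j,t_j})-\sum_{j<k}u_{S_j}-\sum_{S\notin U}(u_S-\pi_Su)\Big].$$
For $j\ge k$, we have $|e_{S_j,t_j}+\xi_{S_j,t_j}|\le80t_k^\alpha+r_{S_j}$. Also $\pi_U\ge2^{-d}$ and $J\le2^d$. Together with (8), this gives at every point
$$|\mathsf T(\hat v_k/\pi_U)-f^*|\le C_1t_k^\alpha+b_k+c_k,$$
where
$$b_k=2^{d+3}\sum_{j<k}\Pi_{t_k}p_{S_j},\qquad c_k=2^{d+2}\,\Pi_{t_k}\Big[\sum_{S\in U}r_S+\sum_{S\notin U}|u_S-\pi_Su|\Big].$$
Apply Lemma A.3 in $\mathbb R$. Since $t_{k-1}\le t_j$ for $j<k$,
$$|\hat f_U-f^*|\lesssim t_J^\alpha+\sum_k\sum_{j<k}\big(\Pi_{t_k}p_{S_j}\wedge t_j^\alpha\big)+\sum_kc_k .$$

We bound the three terms in $L_2$. Lemma A.1 and $t_S\le2(h_S\vee h_0)$ give
$$t_S^\alpha(t_S^\alpha\wedge\pi_S)\le4(\rho_S+\eta). \tag{10}$$
For the first term, $t_J\le t_{S_*}\le1$ and $\pi_{S_*}\ge2^{-d}$, so $t_J^{2\alpha}\lesssim\rho_{S_*}+\eta$.

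For the second term, $\Pi_{t_k}p_S$ is non-negative with integral $\pi_S$. Hence $\|\Pi_{t_k}p_S\wedge t_S^\alpha\|^2$ is at most the left side of (10).

For the third term, $\Pi_{t_k}$ is an $L_2$ contraction, so Lemmas A.4 and A.5 apply. In particular, a mask outside $\mathcal M$ has $\|u_S-\pi_Su\|^2\le8\eta$. Collecting all terms of order $\sqrt\eta$ and all negligible terms in $R_U$ proves the lemma. ∎

### A.5 Proof of Theorem 4.5

**Lower bound.** Fix $S$ and a dyadic $h\in(g_S/2,g_S]$. If $\pi<h^d$, then
$$\pi g_S^{2\alpha}\le\pi^2/(Ng_S^{2d})<1/N\le\mathcal E_{\rm ind}.$$
Independent masks are feature-driven, so Step 1 of Section A.2 covers this case.

Otherwise, choose $M$ cells in each of $J$ distinct $S$-columns, where
$$(J,M)=\begin{cases}(\lfloor\pi h^{s-d}\rfloor,\ h^{-s}),&\pi\ge h^{d-s},\\ (1,\ \lfloor\pi h^{-d}\rfloor),&\pi<h^{d-s}.\end{cases}$$
Their union $G$ has volume $\theta\in[\pi/2,\pi]$. Since $h\le g_S$,
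$$2M\ge h^{-s}\wedge\pi h^{-d}\ge Nh^{2\alpha+d}.$$

Let $X$ be uniform. On $G$, set $W=S$. Off $G$, draw $W=S'$ with probability $(\pi_{S'}-\theta\mathbf 1\{S'=S\})/(1-\theta)$. Let $f^*=b\sum_{c\subseteq G}\pm\phi_c$ with $b=\delta h^\alpha$, and draw $Y\in\{\pm1\}$ independently of $W$ given $X$.

The law of $O$ does not depend on the signs. Flipping one sign affects only mask $S$ over one column, where the density of $O$ is at least $Mh^s$. Thus
$$I\le Nh^{d-s}\frac{(bh^s)^2}{Mh^s}=\frac{\delta^2Nh^{2\alpha+d}}M\le2\delta^2 .$$
Lemma A.2 gives risk $\gtrsim b^2\theta\asymp\pi g_S^{2\alpha}$.

**Upper bound.** Fix $S\in\mathcal M$ and a point $x$. Put $t=\lceil g_S\vee h_0\rceil_2$ and $\nu=\pi\wedge2t^{d-s}$. The vector $\hat u_{S,t}(x)$ is an average of $n$ i.i.d. terms. Each term is non-zero with probability at most $\nu$, and its $k$-th absolute moment is $\lesssim\nu(\varepsilon t^d)^{-k}$ for $k=2,4$. Hence
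$$\mathbb E|\hat u_{S,t}(x)-\Pi_tu_S(x)|^4\lesssim\Big(\frac\nu{Nt^{2d}}\Big)^2\Big(1+\frac1{n\nu}\Big)\lesssim t^{4\alpha}.$$
The last step uses $t\ge g_S$ and $n\nu\ge N(\eta\wedge h_0^d)\ge1$.

Let $v_k=\mathbb E\hat v_k$, with first coordinate $\bar p_k$. By the inequalities of Jensen and Minkowski,
$$\mathbb E|\hat v_k(x)-v_k(x)|^4\lesssim t_k^{4\alpha}\lesssim\eta, \tag{11}$$
where we used $t_k\le2N^{-1/(2\alpha+2d)}$. So with probability $1-O(\eta)$, we have $|\hat v_k(x)-v_k(x)|\le1/16$ for all $k$.

For $0\le k<J$, let $E_k=\{\bar p_{k+1}<7/16\}$, and let $E_J=[0,1]^d$. On $E_k$ with $k<J$, the masks omitted from $v_{k+1}$ have cell-averaged density above $1/16$, since $p\ge1/2$. By Markov's inequality,
$$\operatorname{vol}(E_k)\le16\Big(\sum_{j\le k}\pi_{S_j}+2^d\eta\Big)\qquad(k<J).$$

On the event just described, if no index is selected at $x$, then $x\in E_0$. If $k$ is selected, then $x\in E_k$ and $\bar p_k(x)\ge5/16$. Feature-driven masks satisfy $u_S=p_S\cdot(1,f^*)$, so $\mathsf T(v_k(x))$ is then a weighted average of $f^*$ over the cell of $x$. The error at $x$ is therefore at most $t_k^\alpha+4|\hat v_k(x)-v_k(x)|$. In all cases it is at most 2.

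Integrating over $x$ and using (11),
$$\mathbb E\|\hat f_{\rm feat}-f^*\|^2\lesssim\eta+\operatorname{vol}(E_0)+\sum_{k=1}^J\operatorname{vol}(E_k)\,t_k^{2\alpha}\lesssim\eta+\max_S\pi_Sg_S^{2\alpha}.$$
Here we used $t_k\le t_j$ for $j\le k$, and $t_J^{2\alpha}\le2^d\pi_{S_*}t_{S_*}^{2\alpha}$. Finally, $g_{S_*}\gtrsim h_0$, so $\eta\lesssim\pi_{S_*}g_{S_*}^{2\alpha}$. ∎
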